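# Non-Confining Quartic Matrix Models with Ferromagnetic Matter

Claude

*Autonomous unpublished manuscript*

### Positivity, uniqueness and the stable relational background

**Abstract.** The quartic matrix model counts random surfaces with positive weights only when its action is unbounded below. Its Schwinger–Dyson equations then have many solutions, given by complex contour integrals. We show that positivity selects exactly one of them, for every finite family of Hermitian matrices with a wrong-sign quartic interaction and ferromagnetic quadratic couplings. At every matrix size $N$ and every coupling, there is a probability measure on Hermitian matrices whose characteristic function solves these equations on the cone of positive sources. All such measures have the same characteristic function on this cone. For even actions, one of them is the relational background model of Lahoche and Ousmane Samary, restricted to backgrounds with a positive kinetic operator.

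For even $U(N)$-invariant models on a graph, we deduce bounds on the correlators that are uniform in $N$ and in the volume. With a positive quadratic form, small coupling and fixed volume, the correlators agree with those of the cut-off matrix integral up to terms exponentially small in $N$. For $N=1$, we prove that the wrong-sign ($\mathcal{PT}$-symmetric) $\phi^4$ theory on $\mathbb Z^d$ has an analytic infinite-volume limit with exponential clustering, for every dimension, coupling and bare mass.

**Highlights.** Positivity removes the non-perturbative ambiguity of the quartic matrix model of two-dimensional gravity, with or without ferromagnetic matter. Neither the unitary symmetry nor the loop equations for positive sources are modified.

## 1 Introduction, motivation and related works

**General background.** The Feynman expansion of the Hermitian matrix model with potential
$$V(M)=\tfrac12M^2+\tfrac{a_4}{4}M^4$$
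is a sum over quadrangulated surfaces [2]. The weights are positive for $a_4<0$, and pure gravity is reached at $a_4=-1/12$. The integral of $e^{-N\operatorname{Tr}V}$ diverges throughout this regime. The same difficulty affects the models with Ising spins, Potts spins or a lattice target space.

**Non-perturbative definitions and open issues.** One remedy is to integrate over complex contours [3–6]. This preserves the loop equations, but the weight is complex and the combination of contours is arbitrary. The combinations that give real solutions of Painlevé I have partition functions with zeros, and David pointed out the resulting conflict with positivity [4]. Another remedy is to stabilize the model [7, 8], at the price of changing the loop equations.

The scalar version of the problem is the wrong-sign $\phi^4$ theory. It is perturbatively asymptotically free in four dimensions and has been studied constructively at weak coupling [9]. Its $\mathcal{PT}$-symmetric definition uses a complex contour. A Hermitian reformulation is known in quantum mechanics but was not obtained in higher dimensions [10], and the lattice integral has a sign problem [11].

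Our starting point is the relational background of Lahoche and Ousmane Samary [1]. They couple $M^2$ to a real Gaussian matrix $\sigma$ with strength $\beta$, which changes the quartic coupling to $u=a_4+2\beta^2$. At $u=0$ the field $M$ is Gaussian, and they recover the double-scaling exponent from the spectrum of $\sigma$. They leave the non-confining sector open.

Even at $u=0$, the integral over $M$ exists only if $1+2\beta\sigma>0$. We shall see that discarding the other backgrounds produces no error in the Schwinger–Dyson equations for positive sources. Moreover, any probability measure obeying these equations gives the same correlators.

**Models and results.** Let $\Lambda$ be a finite set. Let $\mathcal H$ be the space of families $M=(M_x)_{x\in\Lambda}$ of Hermitian $N\times N$ matrices, regarded as block-diagonal matrices, and let $n=N^2|\Lambda|$. We use the following notation:

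- $(A,A')=\operatorname{Tr}AA'$ is the bilinear pairing, $|A|$ the Euclidean norm and $\|A\|$ the operator norm. Scalars are identified with multiples of the identity.
- $\Omega\subset\mathcal H$ is the cone of positive definite elements, and $\mathbb T=\mathcal H+i\Omega$.
- $\mathcal A$ is the algebra of bounded continuous functions on $\overline{\mathbb T}$ that are holomorphic in $\mathbb T$.

A symmetric linear map $W:\mathcal H\to\mathcal H$ is *ferromagnetic* if $W\overline\Omega\subset\overline\Omega$. We study the actions
$$S(M)=\tfrac12(M,H_EM)-\tfrac g4\operatorname{Tr}M^4-(B,M),\qquad H_EM:=EM+ME-WM,\tag{1}$$
where $g>0$, $E\in\mathcal H$, $W$ is ferromagnetic and $B\in\overline{\mathbb T}$. The operator $H_E$ need not be positive.

**Example.** The choice $(WM)_x=\sum_yW_{xy}M_y$, with $W_{xy}=W_{yx}\geq0$, gives Ising and Potts spins on random surfaces and strings on any finite graph. The choice $W=0$ includes the theory of [1] in a fixed background with $u<0$. Matrix Laplacians $\sum_a[L_a,[L_a,M]]$ with Hermitian $L_a$ are also of the form $H_E$.

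Let $D=-\nabla_J$ be the matrix of derivatives normalized by $De^{-(\theta,J)}=\theta e^{-(\theta,J)}$. Inserting $M$ next to $e^{i(J,M)}$ amounts to applying $iD$. The Schwinger–Dyson equations for a generating function $\Phi(J)$ are therefore
$$\big(gD^3+H_ED\big)\Phi=(J-iB)\,\Phi .\tag{2}$$

**Definition.** A *positive solution* is a probability measure $\nu$ on $\mathcal H$ whose characteristic function $\int e^{i(J,M)}d\nu$ solves (2) on $\Omega$, in the sense of distributions.

Some restriction on the sources is necessary: imposing (2) on all of $\mathcal H$ would force $\nu\propto e^{-S}dM$, which is not finite. We also define
$$\Gamma=\{X+i\sqrt{1+X^2}:X\in\mathcal H\},\qquad I[F]=\int_\Gamma F\,e^{-S}dM,\qquad Z=I[1],\qquad \langle F\rangle=\frac{I[F]}Z .\tag{3}$$

**Theorem 1 (positivity and uniqueness).** *For every action (1), the following statements hold.*

*(a) $Z\neq0$, and $|\langle F\rangle|\leq\sup_{\mathbb T}|F|$ for every bounded holomorphic function $F$ on $\mathbb T$.*

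*(b) Every bounded continuous solution of (2) on $\Omega$ is a multiple of $\langle e^{i(J,M)}\rangle$.*

*(c) Positive solutions exist. Each of them satisfies $\int F\,d\nu=\langle F\rangle$ for all $F\in\mathcal A$.*

**Theorem 2 (the stable background).** *Let $B=0$ in (1), and let $\mathcal K=\{K\in\mathcal H:H_K>0\}$. The measure*
$$\mathbf 1_{\mathcal K}(K)\,\exp\Big(-\tfrac1g|K-E|^2-\tfrac12(M,H_KM)\Big)\,dK\,dM\tag{4}$$
*is finite, and its normalized marginal in $M$ is a positive solution.*

For the large $N$ limit we consider the $U(N)$-invariant actions
$$S=N\operatorname{Tr}\Big(\tfrac12\sum_{x,y}Q_{xy}M_xM_y-\tfrac{\bar g}4\sum_xM_x^4\Big).\tag{5}$$
Here $\bar g>0$, and $Q$ is real symmetric with $Q_{xy}\leq0$ for $x\neq y$ and $\sum_y|Q_{xy}|\leq\kappa$. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

**Theorem 3 (large $N$).** *For the action (5), let $O$ be a product of normalized traces of monomials in the $M_x$, of total degree $p\geq1$.*

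*(a) For all $N$, $\Lambda$ and $\bar g>0$,*
$$|\langle O\rangle|\leq(30R)^p,\qquad R=\max\{(\kappa/\bar g)^{1/2},(p/\bar g)^{1/4}\}.$$

*(b) Fix $\Lambda$, $Q\geq q>0$ and $\bar g\leq q^2/2400$. Let $\nu_0$ be the probability measure on $\mathcal H$ proportional to $e^{-S}\mathbf 1\{\|M\|\leq20/\sqrt q\}\,dM$. Then $|\langle O\rangle-\int O\,d\nu_0|\leq Ce^{-cN}$, with $C,c>0$ independent of $N$.*

Cut-off integrals such as $\nu_0$ are the usual rigorous setting for the enumeration of maps [12]. Part (b) says that the positive solutions have the same $1/N$ expansion to all orders.

Finally, take $N=1$ and $\Lambda\subset\mathbb Z^d$, with $\phi=0$ outside $\Lambda$ and
$$S=\tfrac12\sum_{\{x,y\}:\,x\sim y}(\phi_x-\phi_y)^2+\sum_x\big(\tfrac m2\phi_x^2-\tfrac g4\phi_x^4\big).\tag{6}$$
Up to $\phi\to-\phi$ and a deformation, $\Gamma$ is then the $\mathcal{PT}$-symmetric contour of [10, 11].

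**Theorem 4 (no phase transition in the scalar theory).** *Consider (6) with $d\geq1$, $g>0$ and $m\in\mathbb R$. For every monomial $O$, $\langle O\rangle$ converges as $\Lambda\uparrow\mathbb Z^d$, and the limit is real-analytic in $(g,m)$. There is $\mu=\mu(d,g,m)>0$ such that*
$$|\langle OO'\rangle-\langle O\rangle\langle O'\rangle|\leq Ce^{-\mu r}$$
*for all $\Lambda$ and all monomials $O,O'$ whose supports are at distance $r$. The constant $C$ depends only on $d$, $g$, $m$ and the degrees.*

**Remark 1.** Uniqueness concerns the expectations of functions in $\mathcal A$, not the measure itself. Polynomial correlators are one-sided derivatives of the characteristic function at $J=0$. They may be complex, and the corresponding moments of $\nu$ need not exist. Reflection positivity is not claimed.

**Related works.** The closest earlier results, and the ideas we borrow, are the following.

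1. For one matrix in a *cubic* potential, Allez and Dumaz [13] studied a positive stationary state in which escaping eigenvalues are reinjected. Fyodorov and Le Doussal [14] relate the associated Riccati gas to a complex matrix integral and to Painlevé I.
2. For one matrix and scalar $E$, the background in (4) is Kostov's $O(1)$ model [15], a Bures-type ensemble. The Laplace transform of $\mathbf 1_{\mathcal K}\det H_K^{-1/2}$ is known for one matrix with $W=0$ [16, Eq. (A8)], and for $N=1$ [17]. These formulas suggested the cycle $\Gamma$ and give special cases of Theorem 2 by Fourier inversion. Our proofs do not use them.
3. The proof of Theorem 1(a) follows the formal justification of the complex Langevin method [18], with a contraction estimate due to Earle and Hamilton [19]. Theorem 1(b) uses a blow-up argument in the manner of [20]. The passage from analyticity to clustering goes back to Penrose and Lebowitz [21].

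**Outline.** Section 2 proves positivity. Section 3 proves uniqueness, identifies the stable background and treats pure gravity. Sections 4 and 5 prove Theorems 3 and 4. Two auxiliary statements are proved in the appendices.

## 2 Positivity in the non-confining sector

The Langevin drift $-\nabla S$ can drive real matrices to infinity in finite time, but it preserves the tube $\mathbb T$. This section turns that observation into Theorem 1(a).

### 2.1 The integration cycle

On $\Gamma$ we have $\operatorname{Im}M\geq1$ and $\operatorname{Re}\operatorname{Tr}M^4=\operatorname{Tr}(1-4X^2-4X^4)$, and the parametrization by $X$ has bounded derivative. Hence $|e^{-S}|\leq Ce^{-c|X|^4}$. Everything in this subsection remains true if complex terms of degree at most three are added to $S$.

Let $v$ be a holomorphic vector field on $\mathbb T$ such that $v$ and $\operatorname{div}v$ grow at most polynomially on $\Gamma$. Stokes' theorem gives
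$$I\big[\operatorname{div}v-(\nabla S,v)\big]=0.\tag{7}$$
In particular, the entire function $J\mapsto I[e^{i(J,M)}]$ solves the Schwinger–Dyson equations of $S$. It is bounded on $\overline\Omega$.

**Claim 1.** *There is $J\in\Omega$ with $I[e^{i(J,M)}]\neq0$.*

*Proof.* Otherwise $I$ vanishes on polynomials. By dominated convergence it then vanishes on $e^{-t(M-i,M-i)}$ for all $t>0$. On $\Gamma$,
$$\operatorname{Re}(M-i,M-i)=2\operatorname{Tr}\big(\sqrt{1+X^2}-1\big).$$
Rescaling $X$ by $t^{-1/2}$ therefore gives $(t/\pi)^{n/2}I[e^{-t(M-i,M-i)}]\to e^{-S(i)}\neq0$ as $t\to\infty$. ∎

### 2.2 Langevin flow and the Poisson equation

For $F$ holomorphic on $\mathbb T$, define the seminorm
$$[F]=\sup_\varphi|(F\circ\varphi)'(0)|,$$
where $\varphi$ runs over holomorphic maps from the unit disc to $\mathbb T$. Cauchy's inequality gives $[F]\leq\|F\|_\infty$. Composition with a holomorphic self-map of $\mathbb T$ does not increase $[F]$. Affine discs give
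$$|\nabla F(M)|\leq[F]/\eta\qquad\text{if }\operatorname{Im}M\geq\eta>0.\tag{8}$$
By Cauchy's formula, each higher derivative is bounded on the same set by a constant times $[F]$.

For $\epsilon>0$, set
$$S_\epsilon=S-i\epsilon\operatorname{Tr}\big(M+\tfrac13M^3\big),\qquad L_\epsilon=\Delta-(\nabla S_\epsilon,\nabla),$$
where $\Delta=\operatorname{div}\nabla$ is the holomorphic Laplacian.

**Proposition 1.** *For every bounded holomorphic $F$ on $\mathbb T$, there are a constant $c$ and a holomorphic function $u$ on $\mathbb T$ such that*
$$F=c-L_\epsilon u,\qquad |c|\leq\|F\|_\infty,\qquad [u]\leq\|F\|_\infty/\epsilon.\tag{9}$$

*Proof.* The Cayley transform $\mathcal C(M)=(M-i)(M+i)^{-1}$ maps $\mathbb T$ biholomorphically onto the open unit ball of the operator norm. For $\tau>0$, consider the four maps sending $M$ to
$$M+\tau(WM+B),\qquad e^{-\tau E}Me^{-\tau E},\qquad (M^{-1}-\tau gM)^{-1},\qquad \mathcal C^{-1}\big(e^{-2\epsilon\tau}\mathcal C(M)\big).$$
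Each sends $\mathbb T$ into itself. For the first, this holds because $W$ is ferromagnetic and $\operatorname{Im}B\geq0$. For the third, it holds because $g>0$ and $\mathbb T$ is stable under sums and under $M\mapsto-M^{-1}$.

Their derivatives at $\tau=0$ are $WM+B$, $-EM-ME$, $gM^3$ and $i\epsilon(1+M^2)$. Their composition $\Psi_\tau$ thus satisfies $\Psi_\tau(M)=M-\tau\nabla S_\epsilon(M)+O(\tau^2)$, locally uniformly.

The fourth map is a strict contraction. Put $r=e^{-2\epsilon\tau}$. If $\varphi$ is a disc in the unit ball, so is $r\varphi+\frac{1-r}2(\varphi-\varphi(0))$. This disc has the same centre as $r\varphi$, and its derivative is larger by the factor $(1+r)/2r$. Hence
$$[F\circ\Psi_\tau]\leq\frac{2r}{1+r}[F]=(1-\tanh\epsilon\tau)[F].$$

Let $G$ be a standard Gaussian vector in $\mathcal H$, and define
$$T_\tau F(M)=\mathbb E\,F\big(\Psi_\tau(M)+\sqrt{2\tau}\,G\big).$$
Real translations preserve $\mathbb T$. So $T_\tau$ does not increase $\|F\|_\infty$, and it multiplies $[F]$ by at most $1-\tanh\epsilon\tau$. Taylor's formula and the derivative bounds above give, uniformly on compact sets,
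$$\tau^{-1}(T_\tau u-u)=L_\epsilon u+O(\sqrt\tau)\,[u].\tag{10}$$

Take $k=\lceil\tau^{-2}\rceil$ and $u_\tau=\tau\sum_{j<k}T_\tau^jF$. Then
$$[u_\tau]\leq\frac{\tau\|F\|_\infty}{\tanh\epsilon\tau},\qquad \tau^{-1}(T_\tau u_\tau-u_\tau)=T_\tau^kF-F.$$
Moreover $\|T_\tau^kF\|_\infty\leq\|F\|_\infty$, and $[T_\tau^kF]\to0$ as $\tau\to0$. By Montel's theorem, along a sequence $\tau\to0$ the functions $u_\tau-u_\tau(i)$ converge locally uniformly to some $u$, and $T_\tau^kF$ converges to a constant $c$. Passing to the limit in (10) gives (9). ∎

### 2.3 Existence of positive solutions

*Proof of Theorem 1(a).* Let $I_\epsilon$ be the integral (3) for the action $S_\epsilon$. By (8) we may apply (7) to $v=\nabla u$, which gives
$$I_\epsilon[F]=c\,I_\epsilon[1].\tag{11}$$
Thus $|I_\epsilon[F]|\leq\|F\|_\infty|I_\epsilon[1]|$. Letting $\epsilon\to0$ yields $|I[F]|\leq\|F\|_\infty|Z|$. Claim 1 provides a bounded $F$ for which the left side is nonzero, so $Z\neq0$. ∎

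*Proof of existence in Theorem 1(c).* For $F\in\mathcal A$ and $Y\in\Omega$, the maximum principle for $z\mapsto F(X+zY)$ gives $\|F\|_\infty=\sup_{\mathcal H}|F|$. By the Hahn–Banach and Riesz theorems, some complex measure $\nu$ on $\mathcal H$, of total variation at most one, represents $\langle\cdot\rangle$ on the functions of $\mathcal A$ that vanish at infinity on $\mathcal H$.

Apply this to $F\det(1-itM)^{-1}$ and let $t\downarrow0$. Then $\int F\,d\nu=\langle F\rangle$ for all $F\in\mathcal A$. Taking $F=1$ shows that $\nu$ is a probability measure. Taking $F=e^{i(J,M)}$ shows that it is a positive solution. ∎

## 3 Loop equations and the stable relational background

We first show that boundedness on the cone determines the solution of (2). Any other construction of a bounded solution must then reproduce (3). We apply this to the relational background.

### 3.1 Uniqueness

Applying $\operatorname{Tr}(D\,\cdot)$ to (2) gives a scalar equation with polynomial coefficients and principal symbol $g\operatorname{Tr}\xi^4$. This equation is elliptic, so solutions are real-analytic and obey interior estimates. We need the following Liouville property, proved in Appendix A.

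**Claim 2.** *Let $A\in\overline\Omega$. Every bounded solution of $D^3f=Af$ on a translate of $\Omega$ is a multiple of $f(X)=e^{-(A^{1/3},X)}$.*

*Proof of Theorem 1(b).* Suppose there are two independent bounded solutions. For each large $h$ we can then choose a nonzero bounded solution $\Phi_h$ that vanishes at the scalar matrix $h+h^{-1/3}$.

On the set $J>h$, put $\delta(J)=\lambda_{\min}(J)-h$ and $w=\min(\delta,1)$. The supremum of $w|\Phi_h|$ is finite, and it is positive by analyticity. Choose a point $J_h$ where $w|\Phi_h|$ is at least half its supremum. Write $\delta_h=\delta(J_h)$ and $w_h=w(J_h)$, and set
$$r=\min\{\delta_h,\|J_h\|^{-1/3}\}\leq h^{-1/3},\qquad f_h(X)=\frac{\Phi_h(J_h+rX)}{\Phi_h(J_h)}.$$
Then $f_h(0)=1$, and
$$|f_h(X)|\leq\frac{2w_h}{w(J_h+rX)},\qquad \big(gD^3+r^2H_ED\big)f_h=r^3(J_h+rX-iB)f_h.\tag{12}$$

Along a subsequence, $r^3J_h\to gA$ with $A\geq0$. Elliptic estimates and Claim 2 give the following principle: *if the $f_h$ are uniformly bounded on a translate of $\Omega$ containing $0$, they converge there, locally uniformly, to $e^{-(A^{1/3},X)}$.* We use it three times.

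*Step 1: $A\neq0$.* Since $r\leq\delta_h$, (12) gives $|f_h|\leq4$ on $X>-\frac12$. If $A=0$, then $f_h\to1$ there. But in this case $r=\delta_h=w_h$ for large $h$, and (12) gives $|f_h(3)|\leq\frac12$. This is a contradiction.

*Step 2: $(\|J_h\|-h)/r$ is bounded.* Suppose it tends to infinity along a subsequence. Let $P_h\in\mathcal H$ be the rank-one projection on a top eigenvector of $J_h$. We may assume $P_h\to P$, and then $AP=\|A\|P$.

Fix $s>0$. For large $h$, the condition $X>-\frac12-sP$ implies $X>-\frac34-sP_h$. It follows that
$$\delta(J_h+rX)\geq\min\{\delta_h,\|J_h\|-h-rs\}-\tfrac34r\geq\tfrac78\delta_h-\tfrac34r\geq\tfrac18\delta_h .$$
So $|f_h|\leq16$ on this set. Evaluating the limit at $X=-sP$ gives $e^{s\|A\|^{1/3}}\leq16$ for every $s$, which contradicts Step 1.

*Step 3: the zero survives in the limit.* By Steps 1 and 2, along a further subsequence,
$$X_h:=(h-J_h)/r\to X_\infty\leq-1,\qquad h^{-1/3}/r\to t\in[1,\infty).$$
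For $X>X_\infty+\frac12$ and large $h$ we have $w(J_h+rX)\geq r/4$, while $w_h=O(r)$. The principle therefore applies on this set. But $f_h$ vanishes at $X_h+h^{-1/3}/r$, which tends to its interior point $X_\infty+t$. An exponential has no zeros, so this is again a contradiction. ∎

*End of the proof of Theorem 1(c).* By (b) and continuity at $J=0$, any positive solution $\nu$ agrees with $\langle\cdot\rangle$ on $e^{i(J,M)}$ for all $J\in\overline\Omega$. Let $F\in\mathcal A$, and let $\varrho$ be a smooth probability density with compact support in $\Omega$. For $t>0$, the function
$$F_t(M)=F(M+it)\int e^{it(J,M)}\varrho(J)\,dJ$$
is Schwartz on $\mathcal H$. Its $L^1$ norms on the planes $\mathcal H+iY$, $Y\in\Omega$, are uniformly bounded. Shifting the Fourier integral to these planes shows that $F_t$ is an absolutely convergent superposition of the $e^{i(J,M)}$ with $J\in\overline\Omega$.

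Thus $\int F_t\,d\nu=\langle F_t\rangle$. Dominated convergence as $t\downarrow0$ finishes the proof. ∎

### 3.2 The stable background

*Proof of Theorem 2.* For $K\in\mathcal K$, set
$$\psi(K,J)=\int_{\mathcal H}e^{-\frac12(M,H_KM)+i(J,M)}dM=\det(H_K/2\pi)^{-1/2}\,e^{-\frac12(J,H_K^{-1}J)}.$$
This Gaussian integral satisfies
$$H_KD\psi=J\psi,\qquad\nabla_K\psi=D^2\psi.\tag{13}$$

We show that a positive source suppresses the boundary of $\mathcal K$. Split $M=M_+-M_-$ into positive and negative parts. Replacing $M$ by $M_++M_-$ leaves $M^2$ unchanged and increases $(M,WM)$ by $4(M_+,WM_-)\geq0$. Hence the lowest eigenvalue $\lambda$ of $H_K$ has a normalized eigenvector $v\in\overline\Omega$. For $J\geq j>0$ we get $(J,v)\geq j\operatorname{Tr}v\geq j$, so
$$(J,H_K^{-1}J)\geq j^2/\lambda,\qquad \psi\leq(2\pi/\lambda)^{n/2}e^{-j^2/2\lambda}.$$
Each derivative of $\psi$ is $\psi$ times a polynomial in $J$ and $H_K^{-1}$. For $J\in\Omega$, all these derivatives are therefore bounded in $K$ and vanish on $\partial\mathcal K$, locally uniformly in $J$.

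It follows that
$$\Phi(J)=\int_{\mathcal K}e^{-|K-E|^2/g}\,\psi(K,J)\,dK$$
is smooth on $\Omega$ and bounded on each set $j+\Omega$. We may also integrate by parts in $K$ without boundary terms. This replaces $K-E$ by $\frac g2\nabla_K$, which acts as $\frac g2D^2$. Since $H_KD=H_ED+(K-E)D+D(K-E)$, the first equation in (13) becomes (2) with $B=0$.

Apply Theorem 1(b), with $B=ij$, to $\Phi(j+\cdot)$ for each $j>0$. We obtain $\Phi(J)=C\langle e^{i(J,M)}\rangle$ on $\Omega$, for a single constant $C$. Letting $J=j\downarrow0$, monotone convergence shows that the total mass of (4) is $C<\infty$. By Fubini's theorem, $\Phi/C$ is the characteristic function of the marginal. ∎

**Remark 2.** For the one-matrix model, put $a_4=-2\beta^2$ and $K=N(\frac12+\beta\sigma)$. Then (4) is the two-field measure of [1] at $u=0$, restricted to $1+2\beta\sigma>0$. Completing the square gives
$$d\nu(M)\propto e^{-N\operatorname{Tr}V(M)}\;\mathbb P_A\big(1+2\beta(A-\beta M^2)>0\big)\,dM,$$
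where $A$ is a GUE matrix of variance $1/N$. The divergent weight is multiplied by the probability that the background $\sigma=A-\beta M^2$ is stable. This measure is $U(N)$-invariant and exists on both sides of $a_4=-1/12$.

### 3.3 Pure gravity and double scaling

Consider the one-matrix model with $a_4<0$. For $\operatorname{Im}z<0$, the resolvent $\operatorname{Tr}(z-M)^{-1}$ belongs to $\mathcal A$. By Theorem 1(c) and (7), the resolvent correlators of any positive solution obey the usual loop equations when all their arguments lie in the lower half-plane.

We now use a theorem of Duits and Kuijlaars [6, Theorem 1.2]. They consider polynomials orthogonal for $e^{-NV}$ on four rays, with weights $\alpha,1-\alpha',\alpha',1-\alpha$ in the four successive quadrants. To each $\alpha$ they associate a solution $y_\alpha$ of
$$y''=6y^2+x,\qquad y\sim\sqrt{-x/6}\quad(x\to-\infty).$$
Let $a_4=-\frac1{12}-2^{-9/5}3^{-6/5}xN^{-4/5}$, where $x\in\mathbb R$ is a pole of neither $y_\alpha$ nor $y_{\alpha'}$. They prove that the $N$-th off-diagonal recurrence coefficient of the monic polynomials is
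$$2-2^{3/5}3^{2/5}\big(y_\alpha(x)+y_{\alpha'}(x)\big)N^{-2/5}+O(N^{-3/5}).$$
The parameters $\alpha$ and $\alpha'$ are the non-perturbative ambiguity. Positivity fixes both.

**Corollary.** *Let $\nu_N$ be any positive solutions of the one-matrix model in this scaling, with $x$ not a pole of $y_0$ or $y_1$. Then*
$$-\partial_t^2\log\int e^{it\operatorname{Tr}M}d\nu_N\Big|_{t=0^+}=2-2^{3/5}3^{2/5}\big(y_0(x)+y_1(x)\big)N^{-2/5}+O(N^{-3/5}).$$

*Proof.* By Theorem 1, the left side is $\langle(\operatorname{Tr}M)^2\rangle-\langle\operatorname{Tr}M\rangle^2$. Diagonalizing $X$ reduces (3) to the usual eigenvalue integral on the curve $t+i\sqrt{1+t^2}$. This curve deforms to the contour with $\alpha=1$ and $\alpha'=0$.

Its Hankel determinants $\mathsf D_k$ are nonzero, by Theorem 1(a) in size $k$. The Toda identity equates the connected correlator with $\mathsf D_{N+1}\mathsf D_{N-1}/\mathsf D_N^2$, which is the recurrence coefficient. ∎

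The functions $y_0$ and $y_1$ are the two complex conjugate tritronquée solutions discussed in [4].

## 4 The large $N$ limit

Positivity bounds products of normalized traces of exponentials by one. The loop equations transfer this bound to polynomial observables.

### 4.1 Uniform bounds

*Proof of Theorem 3(a).* Consider products of normalized traces of words in the $N\times N$ matrices $M_x$ and $e^{isM_x}$, $s\geq0$. Let $m_k(L)$ be the supremum of $|\langle\cdot\rangle|$ over such products with exactly $k$ letters $M_x$ and with the parameters $s$ summing to at most $L$. Set $m_{-1}=0$.

We have $\|e^{isM_x}\|\leq1$ on $\overline{\mathbb T}$. Theorem 1(a) therefore gives $m_0\leq1$. At fixed $N$ and $\Lambda$, absolute convergence on $\Gamma$ gives $\sup_Lm_k(L)<\infty$.

Take a product with $k+1\leq p$ letters. Replace one letter $M_x$ by $e^{isM_x}$, and call the resulting expectation $f(s)$. The original expectation is $-if'(0)$. Put $L'=L+1/R$. On $[0,1/R]$ we have $|f|\leq m_k(L')$.

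The derivative $f'''$ contains the factor $M_x^3$. For a word $w$ and a product of traces $O'$, equation (7) reads
$$\bar g\langle\operatorname{tr}(M_x^3w)\,O'\rangle=\sum_yQ_{xy}\langle\operatorname{tr}(M_yw)\,O'\rangle-N^{-2}\langle\operatorname{div}_x(wO')\rangle .$$
In the last term, each letter $M_x$ either splits a trace, with coefficient $1$, or joins two traces, with coefficient $N^{-2}$. By Duhamel's formula, each factor $e^{itM_x}$ contributes $it$ times an average of such terms, with no loss of a letter. Hence
$$\bar g|f'''|\leq\kappa\,m_{k+1}(L')+L'm_k(L')+k\,m_{k-1}(L').$$
The three-point formula for a derivative at the endpoint of $[0,1/R]$ gives
$$|f'(0)|\leq8R\sup|f|+\frac1{12R^2}\sup|f'''|.$$

Let $\omega(L)=1+RL/p$ and $\mu_k=\sup_Lm_k(L)/(R\omega(L))^k$. We have $\omega(L')^k\leq e\,\omega(L)^k$ for $k\leq p$. The definition of $R$ gives
$$\frac\kappa{\bar gR^2}\leq1,\qquad\frac{L'}{\bar gR^2}\leq R\omega(L),\qquad\frac k{\bar gR^2}\leq R^2 .$$
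Combining these inequalities,
$$\mu_{k+1}\leq8e\,\mu_k+\tfrac e{12}(\mu_{k+1}+\mu_k+\mu_{k-1}).$$
Since $\mu_{k+1}$ is finite, induction gives $\mu_k\leq30^k$. Thus
$$m_p(L)\leq\big(30R(1+RL/p)\big)^p,\tag{14}$$
and the case $L=0$ is the assertion. ∎

**Remark 3.** This proof also applies to complex $Q$, provided $Z\neq0$ and $m_0\leq1$. We use this in Section 5.

### 4.2 The topological expansion

*Proof of Theorem 3(b).* Put $R_0=20/\sqrt q$. On the convex set $\|M\|\leq R_0$, the Hessian of $S$ is at least $N(q-3\bar gR_0^2)\geq Nq/2$. The measure $\nu_0$ is also even. Gaussian concentration for uniformly log-concave measures [22] then gives, for every unit vector $v$,
$$\nu_0(|v^*M_xv|>t)\leq2e^{-Nqt^2/4}.$$
The unit sphere has a $\frac14$-net with at most $9^{2N}$ points, and $\|M_x\|$ is at most twice the maximum of $|v^*M_xv|$ over this net. Therefore
$$\nu_0(\|M\|>R_0/2)\leq2|\Lambda|\,9^{2N}e^{-25N/4}\leq2|\Lambda|e^{-N}.\tag{15}$$

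Let $F$ be a product of normalized traces of words in the $e^{isM_x}$, with $s\geq0$ and $\sum s\leq1$. Apply Proposition 1 with $\epsilon=e^{-N/3}$. We evaluate the constant $c$ in two ways.

First, let $\chi(X)$ equal $1$ for $\|X\|\leq R_0/2$, vanish for $\|X\|\geq R_0$, and be affine in $\|X\|$ in between. Let $Z_0$ be the normalization of $\nu_0$. Integrating (9) by parts on $\mathcal H+i\epsilon$ gives
$$\frac1{Z_0}\int\chi\,(F-c)\,e^{-S_\epsilon}dX=\frac1{Z_0}\int(\nabla\chi,\nabla u)\,e^{-S_\epsilon}dX,$$
where $F$, $u$ and $S_\epsilon$ are evaluated at $X+i\epsilon$.

On the support of $\chi$ we have $S_\epsilon(X+i\epsilon)=S(X)+O(N^2\epsilon)$ and $F(X+i\epsilon)=F(X)+O(\epsilon)$. By (8), (9) and (15), the right side is $O(\epsilon^{-2}e^{-N})=O(\epsilon)$. Hence
$$c=\int F\,d\nu_0+O(N^2\epsilon).$$

Second, put $Y=\sum_x\operatorname{Tr}(M_x+M_x^3/3)$. Equation (11) says that $\langle Fe^{i\epsilon Y}\rangle=c\,\langle e^{i\epsilon Y}\rangle$. By (14), $|\langle FY^j\rangle|$ and $|\langle Y^j\rangle|$ are at most $(CN)^jj^{3j/4}$. Expanding the exponentials gives $c=\langle F\rangle+O(N\epsilon)$. We conclude that
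$$\langle F\rangle-\int F\,d\nu_0=O(N^2\epsilon).$$

Finally, replace each letter $M_x$ of $O$ by $(e^{isM_x}-1)/(is)$. By Taylor's formula, this changes $\langle O\rangle$ by $O(s)$ because of (14), and it changes $\int O\,d\nu_0$ by $O(s)$ because of the cut-off. The total error is $O(s+s^{-p}N^2\epsilon)$. Choose $s=\epsilon^{1/(p+1)}$. ∎

## 5 The infrared limit of the scalar theory

For one scalar variable, positivity is strict, so it survives a small complex rotation of the couplings. We deduce a zero-free region, independent of the volume, that joins every physical coupling to the decoupled theory.

Rescaling $\phi$ by $g^{-1/4}$ and deforming each contour back to $\Gamma$ brings (6) to the form
$$S=\sum_x\big(\tfrac a2\phi_x^2-\tfrac14\phi_x^4\big)-s\sum_{\{x,y\}:\,x\sim y}\phi_x\phi_y,\qquad a=\frac{m+2d}{\sqrt g},\quad s=\frac1{\sqrt g}.$$
We now allow $a$ and $s$ to be complex. For a single site, define
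$$z(b)=\int_\Gamma e^{\phi^4/4-a\phi^2/2+b\phi}d\phi,\qquad \ell_b(F)=\frac1{z(b)}\int_\Gamma F(\phi)\,e^{\phi^4/4-a\phi^2/2+b\phi}d\phi .$$
The following statement is proved in Appendix B.

**Claim 3.** *For each $a_0\in\mathbb R$ there are $\eta,C>0$ with the following property. Suppose $|a-a_0|\leq\eta$ and $b=|b|e^{i\alpha}$ with $-\eta\leq\alpha\leq\pi+\eta$. Then $z(b)\neq0$, and there is a strictly positive probability density $\rho_b(t)$ on $\mathbb R$, jointly continuous in $(b,t)$, such that*
$$\ell_b(F)=\int F\rho_b\,dt\quad(F\in\mathcal A),\qquad\int(1+|t|)^{1/2}\rho_b\,dt\leq C(1+|b|)^{1/6}.$$

*Proof of Theorem 4.* Fix $a_0\in\mathbb R$, and let $|a-a_0|\leq\eta$.

*Step 1: the sector $|\arg s|\leq\eta$.* For $\phi\in\overline{\mathbb T}$, the local field $b_x=s\sum_{y\sim x}\phi_y$ lies in the range of Claim 3. Let $P_xF$ be the result of applying $\ell_{b_x}$ to $F$ in the variable $\phi_x$. Then $P_x$ is a contraction of $\mathcal A$, and Fubini's theorem gives $I[P_xF]=I[F]$. Let $T$ be the product of all the $P_x$ in a fixed order.

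On $\mathbb R^\Lambda$, $T$ is a Markov kernel with a continuous, strictly positive density. Put $\mathcal L=\sum_x(1+|\phi_x|)^{1/2}$. Applying Claim 3 and Jensen's inequality at each update gives
$$T\mathcal L\leq C_1\mathcal L^{1/3}\leq\tfrac12\mathcal L+C_2,$$
with constants that may depend on $\Lambda$. The sublevel sets of $\mathcal L$ are compact, so on each of them $T$ dominates a fixed nonzero positive measure.

These two conditions are the hypotheses of Harris' theorem [23]. It gives an invariant probability measure $\pi$ such that $T^kF\to\pi(F)$ pointwise on $\mathbb R^\Lambda$ for bounded $F$. For $F\in\mathcal A$, the Poisson formula extends this convergence to $\Gamma$. Hence
$$I[F]=\lim_kI[T^kF]=\pi(F)\,Z .$$
Claim 1 now gives $Z\neq0$, and so $|\langle F\rangle|\leq\|F\|_\infty$. By Remark 3, expectations of monomials are bounded uniformly in $\Lambda$ on bounded parts of the sector.

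*Step 2: a disc around $s=0$.* Expand $\prod_{\{x,y\}}\big(1+(e^{s\phi_x\phi_y}-1)\big)$ with respect to the product of the complex measures $\ell_0$. For $|s|\leq1$,
$$|e^{s\phi_x\phi_y}-1|\leq|s|\,e^{(|\phi_x|^2+|\phi_y|^2)/2}.$$
The weight has quartic decay on $\Gamma$, and $z(0)\neq0$. A connected set of $k$ edges therefore has activity at most $(C|s|)^k$.

For $|s|<s_0(a_0,d)$, the Kotecký–Preiss theorem [24] applies. It shows that $Z\neq0$, and that removing $j$ sites changes the logarithm of the polymer partition function by $O(j)$. Summing over the edge sets attached to the support of $O$ bounds $\langle O\rangle$ in terms of its degree, uniformly in $\Lambda$.

*Step 3: analytic continuation.* Let
$$U=\{|s|<s_0\}\cup\{|\arg s|<\eta,\ 0<|s|<s_1\},$$
with $s_1$ larger than the physical value of $s$. This domain is bounded and star-shaped. Let $\varphi$ map it conformally onto the unit disc, with $\varphi(0)=0$.

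The function $\langle OO'\rangle-\langle O\rangle\langle O'\rangle$ is holomorphic on $U$ and bounded uniformly in $\Lambda$. Its $k$-th Taylor coefficient at $0$ is a sum of joint cumulants of $O$, $O'$ and $k$ edge terms in a product measure. It vanishes for $k<r$, since fewer than $r$ edges cannot connect the two supports. The Schwarz lemma gives the bound $C|\varphi(s)|^r$. This proves clustering, with $\mu=-\log|\varphi(s)|$.

If $\Lambda$ and $\Lambda'$ both contain the $r$-neighbourhood of the support of $O$, the same argument bounds $\langle O\rangle_\Lambda-\langle O\rangle_{\Lambda'}$ by $C|\varphi(s)|^r$. The infinite-volume limit is thus locally uniform in the complex variables $(a,s)$, and hence analytic. ∎

## 6 Conclusion and outlook

For wrong-sign quartic matrix models with ferromagnetic couplings, positivity is compatible with the Schwinger–Dyson equations for positive sources, and it determines their solution. For even actions, the relational background realizes this solution explicitly. The same positivity gives control in the large $N$ and infinite-volume limits, where the contour integral has large cancellations.

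Several questions are not settled here.

1. **Large $N$ at strong coupling.** Theorem 3(a) gives subsequential limits at every coupling. Convergence and factorization for general matter remain open, as do the continuum limits with matter.
2. **Clustering for matrices.** Theorem 4 is restricted to $N=1$. An extension to fixed $N>1$ by this method needs a matrix version of Claim 3 that is uniform in the source.
3. **Four dimensions.** We give no estimate of $\mu$ at the scale suggested by asymptotic freedom, and we do not construct a continuum limit.
4. **Other interactions.** The proof of Claim 2 uses the fact that a positive number has exactly one cube root in the right half-plane. This has no analogue for potentials of higher even degree. For tensor models, one would first need a replacement for the cone $\Omega$.

## A A Liouville property on the cone

We prove Claim 2. By translation invariance we may work on $\Omega$. Let $\mathcal B$ be the Banach space of bounded solutions, with the supremum norm.

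*The entries of $D$ are bounded operators on $\mathcal B$.* On the complex variety $\{\theta:\theta^3=A\}$, the function $\operatorname{Tr}\theta$ takes finitely many values. By the Nullstellensatz, some nonzero polynomial in $\operatorname{Tr}\theta$ lies in the ideal generated by the entries of $\theta^3-A$.

Hence $s\mapsto f(X+s)$ solves a fixed ordinary differential equation with constant coefficients. Evaluations at points $s\geq1$ span the dual of its solution space. There are thus finitely many $c_k\in\mathbb C$ and $s_k\geq1$ such that
$$f(X)=\sum_kc_kf(X+s_k)\qquad(f\in\mathcal B,\ X\in\Omega).$$
Interior elliptic estimates bound $\nabla f$ by $C\|f\|_\infty$ on $1+\Omega$. The displayed identity extends such a bound to all of $\Omega$.

The entries of $D$ therefore generate a commutative unital Banach algebra. For $P\in\overline\Omega$, its element $e^{-(P,D)}$ is translation by $P$, which is a contraction. So every character sends $D$ to a matrix $\theta$ with
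$$\theta^3=A,\qquad\theta+\theta^*\geq0.$$
Also, $D$ commutes with $D^3=A$. It is thus block diagonal with respect to the eigenspaces of $A$.

*A block on which $A=a^3$, with $a>0$.* On this block, $\theta$ is diagonalizable. Its eigenvalues are cube roots of $a^3$ with nonnegative real part, so $\theta=a$. The determinant of $D^2+aD+a^2$ on the block is then nonzero at every character, and this matrix is invertible. The identity $(D-a)(D^2+aD+a^2)=0$ gives $D=a$ on the block.

*The kernel of $A$.* Let $P_0$ be the projection on the kernel, and let $D_0=P_0DP_0$. Since $D_0^3=0$, the Nullstellensatz shows that $\operatorname{Tr}D_0$ is nilpotent. Then $e^{-s\operatorname{Tr}D_0}$ is a polynomial in $s$ that is bounded for $s\geq0$, so $\operatorname{Tr}D_0=0$.

It follows that $e^{-(P,D)}=e^{-(P+\|P\|P_0,D)}$ is a contraction for every $P\in P_0\mathcal HP_0$. For fixed $f$ and $X$, the function $P\mapsto(e^{-(P,D)}f)(X)$ is bounded on this whole vector space. It is annihilated by the homogeneous elliptic operator $\operatorname{Tr}\nabla_P^4$. Its Fourier transform is supported at the origin, so it is a bounded polynomial, hence constant. Therefore $D_0=0$.

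We have shown that $Df=A^{1/3}f$ for every $f\in\mathcal B$. ∎

## B Complement to section 5

We prove Claim 3.

*The density.* Whenever $z(b)\neq0$, define
$$\mathcal G(t)=\ell_b\Big(\frac1{t-\phi}\Big),\qquad\rho_b(t)=\frac1\pi\operatorname{Im}\mathcal G(t)\quad(t\in\mathbb R).$$
The function $\mathcal G$ is holomorphic for $\operatorname{Im}t<1$, and it is $O(1/|t|)$ in the closed lower half-plane. The identity
$$\frac1{t-\phi}=\frac1t+\frac\phi{t^2}+\frac{\phi^2}{t^2(t-\phi)}$$
shows that $\tilde\rho:=(1+t^2)\rho_b(t)$ extends continuously to $t=\pm\infty$, jointly in $(a,b)$. Its value there is $\gamma:=\pi^{-1}\operatorname{Im}\ell_b(\phi)$.

If $F\in\mathcal A$ is $O(1/|\phi|)$, Cauchy's theorem gives $2\pi i\,\ell_b(F)=\int F\mathcal G\,dt$ and $\int F\overline{\mathcal G}\,dt=0$. Hence $\ell_b(F)=\int F\rho_b\,dt$. For general $F\in\mathcal A$, apply this to $F/(1-i\epsilon\phi)$ and let $\epsilon\downarrow0$. In particular $\int\rho_b\,dt=1$.

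*Strict positivity for $a=a_0$ and $\operatorname{Im}b\geq0$.* Theorem 1(a) gives $z(b)\neq0$. For real $t$ and $\epsilon>0$, it also gives $|\ell_b(e^{i\epsilon/(t-\phi)})|\leq1$. Differentiating at $\epsilon=0$ shows that $\rho_b\geq0$.

Let $b$ be real, and put $U(t)=t^4/4-at^2/2+bt$. Equation (7) with $v=1/(t-\phi)$ gives
$$-\mathcal G'+U'\mathcal G=t^2-a+t\,\ell_b(\phi)+\ell_b(\phi^2).$$
Taking imaginary parts, we find, for some real constant $\gamma'$,
$$-\rho_b'+U'\rho_b=\gamma t+\gamma'.\tag{16}$$

Suppose $\gamma=0$. Integrating (16) against $e^{-U}$ gives $\gamma'=0$, and then $\rho_b\propto e^U$, which is impossible. So $\gamma>0$. At a zero of $\rho_b\geq0$ we would have $\rho_b'=0$, and differentiating (16) would give $\rho_b''=-\gamma<0$. This is also impossible.

Thus $\tilde\rho>0$ on $[-\infty,\infty]$ for real $b$. Since $\tilde\rho$ is nonnegative and harmonic in $b$, it is also strictly positive for $\operatorname{Im}b>0$.

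*Large $b$.* Write $b=\lambda^3e^{i\alpha}$, $\omega=e^{i(\alpha+\pi)/3}$ and $\phi=\lambda\xi$. The exponent becomes
$$\lambda^4\big(\xi^4/4+e^{i\alpha}\xi\big)-a\lambda^2\xi^2/2,$$
and its leading part has a critical point at $\omega$. Deform the contour to $\xi=t+i\sqrt{t^2+p}$, with $p=-\operatorname{Re}\omega^2$. This curve passes through $\omega$, and on it
$$\operatorname{Re}\big(\xi^4/4+e^{i\alpha}\xi\big)=\tfrac{p^2}4-t^4-pt^2+t\cos\alpha-\sqrt{t^2+p}\,\sin\alpha .$$

For $0\leq\alpha\leq\pi$ we have $p\geq\frac12$, and the second derivative in $t$ is at most $-1$. It stays below $-\frac12$ for $-\eta\leq\alpha\leq\pi+\eta$ if $\eta$ is small. Laplace's method therefore applies on the scale $\xi-\omega=O(\lambda^{-2})$, uniformly for bounded $a$. On this scale, the term containing $a$ contributes only a linear term, with bounded coefficient, to the Gaussian exponent.

Consequently $z(b)\neq0$ for large $\lambda$. Moreover, the integral of $|\xi-\omega|+|\xi-\omega|^2$ against the modulus of the normalized weight is $O(\lambda^{-2})$. For real $y$ and $\xi$ on the contour,
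$$\Big|\frac1{y-\xi}-\frac1{y-\omega}\Big|\leq\frac{|\xi-\omega|\big(1+|\xi-\omega|/\sqrt p\big)}{|y-\omega|^2}.$$
Hence, uniformly in $t\in\mathbb R$,
$$\rho_b(t)=\big(1+O(\lambda^{-2})\big)\frac{\lambda\operatorname{Im}\omega}{\pi|t-\lambda\omega|^2}.$$
This proves positivity and the moment bound for $|b|\geq b_0$, with $b_0$ large.

*Bounded $b$.* The conditions $z\neq0$ and $\tilde\rho>0$ hold on the compact set
$$a=a_0,\qquad|b|\leq b_0,\quad\operatorname{Im}b\geq0,\qquad t\in[-\infty,\infty].$$
By continuity they hold on a neighbourhood of it, on which $\tilde\rho$ is also bounded. Decreasing $\eta$ completes the proof. ∎
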